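\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\nll}{\operatorname{null}}
\newcommand{\rge}{\operatorname{range}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\xo}{x_*}
\newcommand{\zo}{z_*}
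\newcommand{\wo}{w_*}
\newcommand{\SD}{X_{\mathrm{sp}}}
\newcommand{\eps}{\epsilon}
\newcommand{\oprocend}{\unskip\nobreak\hfill$\bullet$}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Saddle-point dynamics without constraint qualifications:\\
stable multipliers and shadow prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which equilibria of the saddle-point dynamics of an augmented Lagrangian are stable. The program has equality constraints, and its data are twice continuously differentiable and definable in an o-minimal structure, for instance analytic. We assume no convexity, no constraint qualification and no second-order sufficient condition, so the multipliers of a stationary point may form a continuum. We prove the following for every multiplier outside a closed subset of lower dimension. If the penalty and the dual gain exceed explicit thresholds, the equilibrium is stable if and only if the multiplier is a shadow price, that is, it bounds to first order what can be gained by violating the constraints. For all other values of these two parameters, except those on an algebraic curve, the only further requirement is that the linearization has no eigenvalue with positive real part. In the stable case, nearby trajectories have finite length and converge to local minimizers. The exceptional subset misses the interior of the set of shadow prices, and a polynomial example shows that it cannot be removed. We also prove stability at almost every point of a continuum of min-max saddle points of a general definable function, when the continuum is nondegenerate in just one of the two variables and the linearization has no nonzero imaginary eigenvalue.
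\end{abstract}

\section{Introduction}\label{sec:intro}

For the gradient dynamics of an analytic function, stability has an exact variational description: an equilibrium is stable precisely when it is a local minimizer, however degenerate it may be~\cite{AK}. In constrained optimization, the counterpart of the gradient dynamics is the saddle-point dynamics of the Lagrangian, which descends in the decision variable and ascends in the multiplier. When the gradients of the constraints are linearly dependent, one stationary point carries a whole affine space of multipliers, and each of them gives an equilibrium. These equilibria need not behave alike. For the Lagrangian $zx^2$, every $(0,z)$ is an equilibrium, those with $z>0$ are stable, and those with $z<0$ are not. Stability is therefore a property of the multiplier as well as of the minimizer. The purpose of this paper is to identify that property.

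\subsubsection*{Literature review}

The saddle-point dynamics was introduced as a process of price adjustment in~\cite{AHU}. For convex-concave functions, its limiting motions are characterized in~\cite{HL}. Without convexity, even two-sided gradient domination does not ensure convergence~\cite{Mou}. Our starting point is the work of Cherukuri, Gharesifard and Cort\'es~\cite{CGC}, who give sufficient conditions for the stability of continua of saddle points. Two of their results are closest to ours. The first, \cite[Corollary~5.2]{CGC}, concerns a manifold of saddle points whose tangent space is the entire kernel of the Jacobian. The second, \cite[Proposition~5.7 and Corollary~5.8]{CGC}, concerns functions that are linear in one variable. It deduces convergence to a saddle point from the hypothesis that the saddle points are stable and the other equilibria are unstable, and it does not say when this hypothesis holds.

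For nonconvex programs, local convergence of primal-dual methods is classical under linear independence of the constraint gradients and the second-order sufficient condition~\cite{Ber}; see~\cite{CHBL} for a recent treatment in continuous time. Later work relaxes one assumption or the other. The method of multipliers converges locally under the second-order sufficient condition alone~\cite{FS}, and the local theory of Newton-type methods extends to noncritical multipliers~\cite{IS}. In the other direction, the Kurdyka--\L ojasiewicz inequality replaces second-order conditions when the constraints are regular enough for the primal steps to control the dual ones~\cite{BST,LDWW}. The recent work~\cite{LYCM} allows nonunique multipliers in the alternating direction method under a linear error bound, and shows that a H\"older error bound is not enough. We know of no earlier characterization of stability that dispenses with both kinds of assumption.

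We use several ideas from elsewhere. Adding a quadratic form in the gradient to the saddle function in order to obtain a Lyapunov function goes back to Brayton and Moser~\cite{BM}, and reappears in exact augmented Lagrangians~\cite{DG}. The passage from such a function to finite length and stability follows~\cite{Kur,AMA,AK}. The link between multipliers and first-order bounds on the optimal value is classical~\cite{Roc,Gau}. The ingredient that appears to be new in this setting is Thom's condition from stratification theory~\cite{Hir,Loi}, which we use in place of a constraint qualification.

\subsubsection*{Statement of contributions}

All our results are local and concern tame data, meaning twice continuously differentiable and definable in an o-minimal structure. The main result, Theorem~\ref{th:main}, deals with equality constraints. At a stationary point we consider the closed convex set of those multipliers that are shadow prices. We show that, outside a closed set of multipliers of lower dimension, and for penalty and dual gain above explicit thresholds, the stable equilibria are exactly those whose multiplier is a shadow price. For any other penalty and gain, with the exception of an algebraic curve, one only has to add the absence of eigenvalues with positive real part. The exceptional multipliers never lie in the interior of the set of shadow prices, and there are none when the multiplier is unique. Two polynomial examples show that neither the exceptional multipliers nor the exceptional parameters can be ignored. As an application, for a tame objective under complementarity constraints on the variables, written with squares, every local minimizer is stable when paired with any sufficiently large multiplier.

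The proof rests on one observation. Near almost every multiplier, the components of the multiplier that the stationarity condition leaves undetermined move much more slowly than the rest of the state, and the dynamics then behaves like a gradient system. This observation does not need linearity in the multiplier. For general tame saddle functions it shows that, at almost every point of a continuum of min-max saddle points, the kernel condition of~\cite[Corollary~5.2]{CGC} is needed in only one of the two variables to obtain stability and convergence to an equilibrium (Proposition~\ref{pr:one-sided}).

\subsubsection*{Organization}

Section~\ref{sec:prelims} collects the tools and defines shadow prices. Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:general} treats general saddle functions, and Section~\ref{sec:lagrangian} contains the main result and the examples. Section~\ref{sec:conclusions} discusses what remains open. Two auxiliary lemmas are proved in the appendix.

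\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}

We use $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm. Vectors of $\real^n\times\real^m$ are written $w=(x,z)$ or $p=(p_x,p_z)$, and the mixed Hessian $\nabla_{xz}F$ is an $n\times m$ matrix. The letter $C$ denotes positive constants whose value may change. A square matrix is \emph{semihyperbolic} if its only possible eigenvalue on the imaginary axis is a semisimple zero. It is \emph{semistable} if, in addition, none of its eigenvalues has positive real part. A \emph{limit direction} of a vector field $X$ at $\wo$ is a limit of $X(w_k)/\norm{X(w_k)}$, where $w_k\to\wo$ and $X(w_k)\ne0$. The limit directions form a compact set. Stability of an equilibrium always means Lyapunov stability. The empty set has dimension $-1$.

\subsection{Tame functions}\label{sec:tame}

Fix an o-minimal structure on the real field~\cite{vdDM}. We call a map \emph{tame} on an open set if it is $\CC^2$ and definable there. Examples are $\CC^2$ semialgebraic maps and, on a small ball around any point, analytic maps. We use the standard facts that sets described by first-order formulas in definable data are definable, that taking closures preserves dimension, and that a definable function is continuous outside a subset of lower dimension. We also need two deeper results.

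The first is the \emph{Kurdyka--\L ojasiewicz inequality}~\cite{Kur,ABRS}. Let $W$ be $\CC^1$ and definable near $\wo$, with $W(\wo)=0$. There is a continuous, increasing, concave function $\psi$ on an interval $[0,\rho)$, which is $\CC^1$ on $(0,\rho)$ and has $\psi(0)=0$, such that
\begin{equation}\label{eq:KL}
 \psi'(|W(w)|)\,\norm{\nabla W(w)}\ge1
 \quad\text{for all $w$ near $\wo$ with } W(w)\neq0 .
\end{equation}
If $W$ is analytic, one can take $\psi(s)=Cs^{1-\theta}$ with $\theta\in(1/2,1)$. Concavity gives $s\psi'(s)\le\psi(s)$, and hence
\begin{equation}\label{eq:value-small}
 |W(w)|=o(\norm{\nabla W(w)})\quad\text{as } w\to\wo .
\end{equation}

The second is the existence of \emph{Thom stratifications} of functions, see~\cite{Loi}, and~\cite{Hir} for the analytic origin of the result. Let $F$ be a continuous, real-valued, definable function, and let $\YY$ be a definable subset of its domain. The domain has a finite partition into definable $\CC^1$ manifolds, called strata, with the following properties. The set $\YY$ is a union of strata. The restriction of $F$ to each stratum is $\CC^1$ and has constant rank. Finally, if points $w_k$ of a stratum $Y'$ converge to a point $w$ of a stratum $Y$, and the spaces $\ker d(F_{|Y'})(w_k)$ converge, then their limit contains $\ker d(F_{|Y})(w)$.

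\begin{lemma}[Limit directions along a manifold of critical points]\label{le:thom}
Let $F$ be tame and let $\YY$ be a definable $\CC^1$ manifold of critical points of $F$. For every $w\in\YY$ outside a definable set of dimension less than $\dim\YY$, all limit directions of $\nabla F$ at $w$ are orthogonal to $T_w\YY$.
\end{lemma}
\begin{proof}
Take a stratification as above and discard the strata in $\YY$ of dimension less than $\dim\YY$. If $w$ lies in one of the remaining strata $Y\subset\YY$, then $\ker d(F_{|Y})(w)=T_w\YY$. Given a sequence $w_k\to w$ that defines a limit direction, pass to a subsequence that lies in one stratum $Y'$ and along which $\ker d(F_{|Y'})(w_k)$ converges. The vector $\nabla F(w_k)$ is orthogonal to this space, whose limit contains $T_w\YY$.
\end{proof}

\subsection{Saddle points, multipliers and shadow prices}\label{sec:prices}

A point $(\xo,\zo)$ is a \emph{min-max saddle point} of $F$ if $F(\xo,z)\le F(\xo,\zo)\le F(x,\zo)$ for all $(x,z)$ near it. Given $\CC^2$ maps $f:\real^n\to\real$ and $g:\real^n\to\real^m$, consider the program
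\begin{equation}\label{eq:program}
 \text{minimize } f(x)\quad\text{subject to } g(x)=0 .
\end{equation}
Its Lagrangian and its augmented Lagrangian with penalty $c\ge0$ are
\[
 L(x,z)=f(x)+z^\top g(x),\qquad L_c(x,z)=L(x,z)+\tfrac c2\norm{g(x)}^2 .
\]
Fix a feasible point $\xo$ and let $A=Dg(\xo)$. The set of \emph{multipliers} is
\[
 \Lambda=\{z\in\real^m \mid \nabla f(\xo)+A^\top z=0\}.
\]
When nonempty, it is an affine space parallel to $K=\nll(A^\top)$. We call $\zo\in\Lambda$ a \emph{shadow price} at $\xo$ if, for every $\eps>0$, there is a neighborhood of $\xo$ on which
\begin{equation}\label{eq:price}
 f(x)\ge f(\xo)-\zo^\top g(x)-\eps\norm{g(x)} .
\end{equation}
In words, once violations of the constraints are charged at the price $\zo$, nothing can be gained from them to first order in their size. We write $\Sigma$ for the set of shadow prices, and $\Sigma^\circ$ for its interior relative to $\Lambda$. It follows from~\eqref{eq:price} that $\Sigma$ is closed and convex, and that $\xo$ is a local minimizer if $\Sigma\neq\emptyset$. At a strict local minimizer, \eqref{eq:price} says that $-\zo$ is a Fr\'echet subgradient at $u=0$ of the value function $u\mapsto\min\{f(x)\mid g(x)=u,\ \norm{x-\xo}\le r\}$, for small $r$. If $(\xo,\zo)$ is a min-max saddle point of some $L_c$, then $\zo\in\Sigma$. The converse is false, see Example~\ref{ex:cusp}.

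Given $\zo\in\Lambda$, let $H=\nabla_{xx}L(\xo,\zo)$. Every shadow price satisfies
\begin{equation}\label{eq:second-order}
 v^\top Hv\ge0\quad\text{for all } v\in\nll(A).
\end{equation}
Indeed, for $x=\xo+tv$ one has $g(x)=O(t^2)$, and so~\eqref{eq:price} gives $v^\top Hv\ge-C\eps$ for every $\eps>0$.

\section{Problem statement}\label{sec:problem}

The saddle-point dynamics of a function $F$ on $\real^n\times\real^m$ is $\dot w=\SD(w)$, where
\[
 \SD(x,z)=\bigl(-\nabla_xF(x,z),\,\nabla_zF(x,z)\bigr).
\]
For the program~\eqref{eq:program} we allow a penalty $c\ge0$ and a dual gain $\alpha>0$, and study
\begin{equation}\label{eq:dynamics}
 \dot x=-\nabla_xL_c(x,z),\qquad \dot z=\alpha\,g(x).
\end{equation}
The choice $c=0$, $\alpha=1$ is the saddle-point dynamics of $L$. In general, the substitution $z=\sqrt\alpha\,\zeta$ turns~\eqref{eq:dynamics} into the saddle-point dynamics of
\begin{equation}\label{eq:scaled}
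 F(x,\zeta)=L_c(x,\sqrt\alpha\,\zeta).
\end{equation}
The equilibria of~\eqref{eq:dynamics} are the pairs $(\xo,\zo)$ with $\xo$ feasible and $\zo\in\Lambda$. In the coordinates $(x,\zeta)$, the Jacobian at such a pair is
\begin{equation}\label{eq:J}
 J=\begin{bmatrix}-H-cA^\top A&-\sqrt\alpha A^\top\\ \sqrt\alpha A&0\end{bmatrix}.
\end{equation}
We want to decide which of these equilibria are stable, and whether nearby trajectories converge. Linearization alone cannot settle this, because $J$ may have a kernel much larger than the set of equilibria, and may even vanish.

\section{Stability analysis for general saddle functions}\label{sec:general}

\subsection{Stability when one variable dominates}

Along the saddle-point dynamics, $F$ decreases whenever $x$ moves faster than $z$. The next result requires this only for those limit directions on which the linearization has no effect.

\begin{proposition}[Characterization of stability via limit directions]\label{pr:criterion}
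Let $F$ be tame near a critical point $\wo$. Assume that $J=D\SD(\wo)$ is semistable, and that $\norm{p_x}>\norm{p_z}$ for every limit direction $p$ of $\SD$ at $\wo$ that belongs to $\nll(J)$. Then $\wo$ is stable if and only if there exists $M>0$ such that
\begin{equation}\label{eq:lower}
 F(w)-F(\wo)\ge-M\norm{\nabla F(w)}^2\quad\text{for all $w$ near $\wo$}.
\end{equation}
In that case, every trajectory starting near $\wo$ has finite length and converges to an equilibrium, and every equilibrium near $\wo$ is stable and has value $F(\wo)$. If $F$ is analytic, the distance to the limit is $O(t^{-\gamma})$ for some $\gamma>0$.
\end{proposition}
\begin{proof}
Assume $\wo=0$ and $F(0)=0$. Write $X=\SD$ and $B(p)=\norm{p_x}^2-\norm{p_z}^2$, so that $\norm{X}=\norm{\nabla F}$ and $\nabla F^\top X=-B(X)$.

\emph{Step I: a strict Lyapunov function.} Since $J$ is semistable, the state space is the direct sum of $\nll(J)$ and $\rge(J)$, and $J$ is Hurwitz on $\rge(J)$. Let $\Pi$ be the projection onto $\rge(J)$ along $\nll(J)$. The Lyapunov equation provides a quadratic form $Q=Q\circ\Pi$, positive definite on $\rge(J)$, with $\nabla Q(p)^\top Jp\le-\norm{\Pi p}^2$. Define the $\CC^1$ definable function
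\[
 W(w)=F(w)+\mu\,Q(X(w)),
\]
where $\mu>0$ is chosen large enough to meet two requirements. First, let $\DD$ be the compact set of limit directions of $X$ at $0$. By hypothesis, $B$ is positive at the points of $\DD$ where $\Pi p=0$. Hence, for $\mu$ large, there is $\delta>0$ with $B(p)+\mu\norm{\Pi p}^2\ge4\delta$ on $\DD$. Second, the symmetric matrix $S=\nabla^2F(0)$ has the same kernel as $J$, so $|w^\top Sw|\le C\norm{Jw}^2$. Hence, for $\mu$ large,
\begin{equation}\label{eq:W-second}
 W(w)=\tfrac12w^\top Sw+\mu Q(Jw)+o(\norm w^2)\ge-o(\norm w^2).
\end{equation}
Since $DX(w)\to J$ as $w\to0$, we have
\[
 \nabla W^\top X\le-B(X)-\mu\norm{\Pi X}^2+o(\norm X^2).
\]
The distance from $X(w)/\norm{X(w)}$ to $\DD$ tends to zero as $w\to0$. There are therefore a closed ball $\UU$ centered at $0$ and a constant $C_0$ such that
\begin{equation}\label{eq:strict}
 \nabla W^\top X\le-2\delta\norm X^2,\qquad
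 2\delta\norm X\le\norm{\nabla W}\le C_0\norm X\quad\text{on }\UU .
\end{equation}
Shrink $\UU$ so that~\eqref{eq:KL} holds on it. Then $W=0$ at every equilibrium in $\UU$, and so $F=0$ there too.

\emph{Step II: stability is equivalent to $W\ge0$ near $0$.} Let $\eps_0=\min\{1,\delta/C_0\}$. We consider, more generally than trajectories, absolutely continuous curves with
\begin{equation}\label{eq:perturbed}
 \norm{\dot w-X(w)}\le\eps_0\norm{X(w)}\quad\text{almost everywhere}.
\end{equation}
While such a curve is in $\UU$, \eqref{eq:strict} gives
\begin{equation}\label{eq:descent}
 \frac{d}{dt}W(w)\le-\delta\norm{X(w)}^2\le-\frac{\delta}{2C_0}\norm{\nabla W(w)}\,\norm{\dot w}.
\end{equation}

Suppose that $W\ge0$ near $0$, and shrink $\UU$ accordingly. As long as $W(w(t))>0$, \eqref{eq:KL} and~\eqref{eq:descent} yield $\norm{\dot w}\le-(2C_0/\delta)\frac{d}{dt}\psi(W(w))$. If $W(w(t))$ reaches zero, it stays there, and~\eqref{eq:descent} and~\eqref{eq:perturbed} show that the curve stops. Thus the length of the curve before it leaves $\UU$ is at most
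\begin{equation}\label{eq:length}
 (2C_0/\delta)\,\psi(W(w(0))).
\end{equation}
This bound tends to zero as $w(0)$ approaches any equilibrium in the interior of $\UU$. All these equilibria are therefore stable, and curves starting near them stay in $\UU$, have finite length, and converge. The limit is an equilibrium because $\int_0^\infty\norm{X(w)}^2dt<\infty$. If $F$ is analytic, so is $W$, and then $\frac d{dt}W\le-W^{2\theta}/C$. Hence $W(w(t))=O(t^{-1/(2\theta-1)})$, and~\eqref{eq:length}, applied from time $t$ on, gives the rate.

Suppose instead that there are points $w_0$ arbitrarily close to $0$ with $W(w_0)<0$. The compact set $\{w\in\UU\mid W(w)\le W(w_0)\}$ contains no equilibrium. By~\eqref{eq:descent}, $W$ decreases at a rate bounded away from zero along a curve from $w_0$ while it is in $\UU$. The curve must leave $\UU$, and so $0$ is unstable.

\emph{Step III: $W\ge0$ near $0$ is equivalent to~\eqref{eq:lower}.} If $W\ge0$, then $F\ge-\mu Q(X)\ge-M\norm{\nabla F}^2$. Conversely, \eqref{eq:lower} and~\eqref{eq:strict} give $W\ge F\ge-M'\norm{\nabla W}^2$ near $0$, with $M'=M/(4\delta^2)$. In view of~\eqref{eq:W-second}, Lemma~\ref{le:prox} shows that this is possible only if $0$ is a local minimizer of $W$.
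\end{proof}

\begin{remark}[Relative errors and discretization]\label{re:robust}
The proof establishes stability, convergence and instability for all curves that satisfy~\eqref{eq:perturbed}. These include the polygon through the iterates $w_{k+1}=w_k+h\SD(w_k)$ when the step $h$ is small: if $\ell$ is a local Lipschitz constant of $\SD$, its relative error is at most $h\ell/(1-h\ell)$. Under the hypotheses of Proposition~\ref{pr:criterion}, the same criterion thus governs gradient descent-ascent with a small constant step.\oprocend
\end{remark}

\subsection{Stability under nondegeneracy in one variable}

Lemma~\ref{le:thom} supplies the hypothesis on limit directions at almost every point of a continuum of saddle points.

\begin{proposition}[Stability almost everywhere on a continuum of saddle points]\label{pr:one-sided}
Let $\ZZ\subset\real^m$ be a definable $\CC^1$ manifold, let $F$ be tame on a neighborhood of $\{\xo\}\times\ZZ$, and assume that this set consists of min-max saddle points. Then the following holds for every $\zo\in\ZZ$ outside a definable set of dimension less than $\dim\ZZ$. If $D\SD(\xo,\zo)$ has no nonzero imaginary eigenvalue and
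\begin{equation}\label{eq:one-sided}
 \nll(\nabla_{zz}F(\xo,\zo))\cap\nll(\nabla_{xz}F(\xo,\zo))=T_{\zo}\ZZ,
\end{equation}
then $(\xo,\zo)$ is stable, and every trajectory starting near it has finite length and converges to an equilibrium.
\end{proposition}
\begin{proof}
For $z\in\ZZ$, let $r(z)$ be the supremum of the radii $r\le1$ such that $\xo$ minimizes $F(\cdot,z)$ on the ball of radius $r$ around it. The function $r$ is positive and definable. Discard its points of discontinuity, together with the exceptional set of Lemma~\ref{le:thom} for $\YY=\{\xo\}\times\ZZ$. Let $\zo$ be a remaining point that satisfies the hypotheses, and assume $F(\xo,\zo)=0$. Write $T=T_{\zo}\ZZ$, and write $F_{xx},F_{xz},F_{zz}$ and $J$ for the Hessian blocks and the Jacobian at $(\xo,\zo)$.

Since $F_{xx}\succeq0$ and $F_{zz}\preceq0$, we have $J+J^\top\preceq0$. Thus $e^{tJ}$ is bounded for $t\ge0$, and $J$ is semistable. If $Jp=0$, then $p^\top Jp=0$ gives $F_{xx}p_x=0$ and $F_{zz}p_z=0$, and hence $F_{xz}p_z=0$. By~\eqref{eq:one-sided}, $p_z\in T$. If $p$ is also a limit direction of $\SD$, then $p_z\perp T$, so $p_z=0$. Proposition~\ref{pr:criterion} applies, and it remains to check~\eqref{eq:lower}.

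Write $z$ near $\zo$ as $z=\bar z+e$, with $\bar z\in\ZZ$ near $\zo$ and $e\in T^\perp$. Since $F(\xo,\bar z)=0$ and $r$ is bounded below near $\zo$, the function $F(\cdot,\bar z)$ is nonnegative on a fixed ball. For $x$ near $\xo$, put $a=F(x,\bar z)$. Evaluating $F(\cdot,\bar z)$ after one short gradient step from $x$ gives $\norm{\nabla_xF(x,\bar z)}^2\le Ca$. Taylor expansion at $w=(x,z)$ now yields
\begin{align*}
 F(w)&\ge a-\tfrac12e^\top F_{zz}e-\norm{\nabla F(w)}\norm e-o(\norm e^2),\\
 \norm{F_{xz}e}^2&\le C\bigl(a+\norm{\nabla F(w)}^2\bigr)+o(\norm e^2).
\end{align*}
By~\eqref{eq:one-sided}, the form $\norm{F_{xz}e}^2-e^\top F_{zz}e$ is positive definite on $T^\perp$. The second line therefore gives $a-\frac12e^\top F_{zz}e\ge\kappa\norm e^2-C\norm{\nabla F(w)}^2$ for some $\kappa>0$. Substituting in the first line and using Young's inequality proves~\eqref{eq:lower}.
\end{proof}

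\begin{remark}[Relationship with linearization]
In~\cite[Corollary~5.2]{CGC}, the whole kernel of the Jacobian must be tangent to the manifold of saddle points. Condition~\eqref{eq:one-sided} concerns only the part of the kernel in the variable $z$, and allows any degeneracy in $x$. In exchange we assume tameness and exclude a set of lower dimension, which is empty if $\ZZ$ is a point. Replacing $F$ by $-F$ exchanges the roles of the variables.\oprocend
\end{remark}

\section{Stability analysis for Lagrangians}\label{sec:lagrangian}

For a Lagrangian, the left side of~\eqref{eq:one-sided} is $K$, which is always the tangent space of $\Lambda$. This is the reason why no constraint qualification is needed below.

\subsection{Characterization of the stable multipliers}

Write $g=g_R+g_K$ for the orthogonal decomposition of $g$ along $\rge(A)$ and $K$. We call $\zo\in\Lambda$ a \emph{Thom multiplier} if
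\begin{equation}\label{eq:thom}
 \norm{g_K(x)}=o(\norm{\nabla L(x,z)})\quad\text{as }(x,z)\to(\xo,\zo).
\end{equation}
Here $\nabla L=(\nabla_xL,g)$ is the full gradient. Since $\alpha g_K$ is the velocity of $z$ along $\Lambda$, this is the slow motion mentioned in the introduction. The next lemma relates shadow prices to~\eqref{eq:thom} and to the inequality
\begin{equation}\label{eq:lower-L}
 L(x,z)-f(\xo)\ge-M\norm{\nabla L(x,z)}^2\quad\text{for all $(x,z)$ near $(\xo,\zo)$}.
\end{equation}

\begin{lemma}[Shadow prices and lower bounds on the Lagrangian]\label{le:prices}
Let $f$ and $g$ be tame near the feasible point $\xo$, and let $\zo\in\Lambda$.
\begin{enumerate}
\item If $\zo\in\Sigma^\circ$, then $\zo$ is a Thom multiplier and~\eqref{eq:lower-L} holds for some $M>0$.
\item If~\eqref{eq:second-order} holds and~\eqref{eq:lower-L} holds for some $M>0$, then $\zo\in\Sigma$.
\end{enumerate}
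\end{lemma}
\begin{proof}
Assume $\xo=0$ and $f(\xo)=0$.

(i) The map $Dg_R(0)$ is onto $\rge(A)$. By the implicit function theorem, each $x$ near $0$ has a point $\bar x$ with $g_R(\bar x)=0$ and
\begin{equation}\label{eq:xbar}
 \norm{x-\bar x}\le C\norm{g_R(x)}\le C\norm{\nabla L(x,z)} .
\end{equation}
Let $\{e_i\}$ be an orthonormal basis of $K$, and take $\rho>0$ with $\zo\pm\rho e_i\in\Sigma$ for all $i$. Apply~\eqref{eq:price} at $\bar x$ to these finitely many prices, with $\eps$ small compared with $\rho$. Since $g(\bar x)\in K$, we obtain $\kappa>0$ such that $L(\bar x,\zo)\ge2\kappa\norm{g(\bar x)}$ for $x$ near $0$. If $K=\{0\}$, then $g(\bar x)=0$ and the same inequality follows from $\zo\in\Sigma$. For $\norm{z-\zo}\le\kappa$, Taylor expansion at $x$ and~\eqref{eq:xbar} give
\[
 \kappa\norm{g(\bar x)}\le L(\bar x,z)\le L(x,z)+C\norm{\nabla L(x,z)}^2 .
\]
This proves~\eqref{eq:lower-L}. By~\eqref{eq:value-small} applied to $L$, it also shows that $\norm{g(\bar x)}=o(\norm{\nabla L(x,z)})$. Finally, $Dg_K(0)=0$, so $\norm{g_K(x)-g_K(\bar x)}=o(\norm{x-\bar x})$. Together with~\eqref{eq:xbar}, this proves~\eqref{eq:thom}.

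(ii) Suppose that $\zo\notin\Sigma$. Then, for every sufficiently small $\eps>0$, the function
\[
 h(x)=L(x,\zo)+\eps\norm{g(x)}-M\norm{g(x)}^2
\]
takes negative values arbitrarily close to $0$. Fix such an $\eps$, small enough that~\eqref{eq:lower-L} holds for $\norm{z-\zo}\le2\eps$ and $x$ near $0$. Let $x_1$ be the orthogonal projection of $x$ onto $\rge(A^\top)$. Then $\norm{x_1}\le C\norm{Ax}\le C(\norm{g(x)}+\norm x^2)$, and~\eqref{eq:second-order} gives
\[
 L(x,\zo)\ge-C\norm x\norm{x_1}-o(\norm x^2)\ge-C\norm x\norm{g(x)}-o(\norm x^2).
\]
Hence $h(x)\ge-o(\norm x^2)$. By Lemma~\ref{le:prox}, there are points $\hat x$ arbitrarily close to $0$ and generalized gradients $p\in\partial h(\hat x)$ with $h(\hat x)+M\norm p^2<0$. By the chain rule, $p=\nabla_xL(\hat x,\hat z)$, where
\[
 \hat z=\zo+\eps e-2Mg(\hat x),\qquad \norm e\le1,\qquad e^\top g(\hat x)=\norm{g(\hat x)} .
\]
For $\hat x$ close to $0$ we have $\norm{\hat z-\zo}\le2\eps$, and yet
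\[
 L(\hat x,\hat z)=h(\hat x)-M\norm{g(\hat x)}^2<-M\bigl(\norm p^2+\norm{g(\hat x)}^2\bigr)=-M\norm{\nabla L(\hat x,\hat z)}^2 .
\]
This contradicts~\eqref{eq:lower-L}.
\end{proof}

We can now state the main result. Let $\sigma>0$ be a lower bound for the nonzero singular values of $A$.

\begin{theorem}[Stable multipliers and shadow prices]\label{th:main}
Let $f$ and $g$ be tame near a feasible point $\xo$ with $\Lambda\ne\emptyset$. There exists a closed definable set $\EE\subset\Lambda$, independent of $c$ and $\alpha$, with
\[
 \dim\EE<\dim\Lambda\qquad\text{and}\qquad\EE\cap\Sigma^\circ=\emptyset,
\]
such that the following hold for the dynamics~\eqref{eq:dynamics} and every $\zo\in\Lambda\setminus\EE$.
\begin{enumerate}
\item If $J$ is semihyperbolic, then $(\xo,\zo)$ is stable if and only if $\zo\in\Sigma$ and $J$ has no eigenvalue with positive real part.
\item The equivalence in (i) holds for all $c\ge0$ and $\alpha>0$ outside the zero set of a nonzero polynomial in $(c,\alpha)$, which depends on $\zo$.
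\item If
\begin{equation}\label{eq:tuning}
 c>0,\qquad c\sigma^2\ge2\norm H,\qquad \alpha\sigma^2>4\norm H^2,
\end{equation}
then $(\xo,\zo)$ is stable if and only if $\zo\in\Sigma$.
\end{enumerate}
In the stable case of each statement, every trajectory starting near $(\xo,\zo)$ has finite length. It converges to a pair formed by a local minimizer of~\eqref{eq:program} with value $f(\xo)$ and a shadow price at that minimizer. If $f$ and $g$ are analytic, the distance to the limit is $O(t^{-\gamma})$ for some $\gamma>0$.
\end{theorem}
\begin{proof}
Let $\EE$ be the union of $\Sigma\setminus\Sigma^\circ$ and the closure of the set of multipliers that are not Thom multipliers. Both sets are closed and definable. The first is the boundary of a convex subset of $\Lambda$, so its dimension is less than $\dim\Lambda$. The same bound holds for the second by Lemma~\ref{le:thom}, applied to $L$ and $\YY=\{\xo\}\times\Lambda$, whose tangent space is $\{0\}\times K$. By Lemma~\ref{le:prices}(i), $\EE$ does not meet the relatively open set $\Sigma^\circ$. Fix $\zo\in\Lambda\setminus\EE$.

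(i) An eigenvalue with positive real part implies instability, so we may assume that $J$ is semistable. Let $F$ be as in~\eqref{eq:scaled}. Since $\nabla_xL_c=\nabla_xL+c\,Dg^\top g$ and $\nabla_zL=g$, each of $\norm{\nabla F}$ and $\norm{\nabla L}$ is locally bounded by a multiple of the other. By~\eqref{eq:thom}, every limit direction $p$ of the saddle-point dynamics of $F$ therefore has $p_z\in\rge(A)$. If also $Jp=0$, Lemma~\ref{le:jacobian}(ii) gives $\norm{p_x}>\norm{p_z}$. By Proposition~\ref{pr:criterion}, stability is equivalent to~\eqref{eq:lower}. This in turn is equivalent to~\eqref{eq:lower-L}, because $0\le L_c-L\le\frac c2\norm{\nabla L}^2$.

If $\zo\in\Sigma$, then $\zo\in\Sigma^\circ$, and~\eqref{eq:lower-L} follows from Lemma~\ref{le:prices}(i). Conversely, suppose that~\eqref{eq:lower-L} holds. Lemma~\ref{le:jacobian}(i) gives~\eqref{eq:second-order}, and Lemma~\ref{le:prices}(ii) gives $\zo\in\Sigma$.

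(ii) and (iii). If~\eqref{eq:second-order} fails, then $\zo\notin\Sigma$, and by Lemma~\ref{le:jacobian}(i) the matrix $J$ has a positive eigenvalue for all $c$ and $\alpha$. Both equivalences then hold, since both of their sides are false. If~\eqref{eq:second-order} holds, they follow from (i) and parts (iv) and (iii) of Lemma~\ref{le:jacobian}, respectively.

In every stable case above, Proposition~\ref{pr:criterion} applies. It gives finite length and the rate, and shows that the limit is a stable equilibrium with value $f(\xo)$. Hence~\eqref{eq:lower-L} holds around the limit. Moreover, the Jacobian there has no positive eigenvalue, so~\eqref{eq:second-order} holds there. By Lemma~\ref{le:prices}(ii), the limit multiplier is a shadow price, and so the limit point is a local minimizer.
\end{proof}

The thresholds~\eqref{eq:tuning} can be met simultaneously for all multipliers in a bounded subset of $\Lambda$. On that subset, the stable multipliers then agree with the convex set $\Sigma$ up to a set of measure zero in $\Lambda$.

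\begin{remark}[Relationship with known conditions]
If $A$ has full row rank, then $\Lambda$ is a point and $\EE$ is empty. In this case the multiplier is a shadow price exactly when $\xo$ is a local minimizer, because $L(x,\zo)=f(\bar x)+o(\norm{g(x)})$ for the feasible point $\bar x$ in~\eqref{eq:xbar}. Statement (iii) then extends the theorem of~\cite{AK} to constrained problems.

In general, $\zo$ is called critical if the form $H$ is degenerate on $\nll(A)$. At a noncritical multiplier one has $\norm{x-\xo}\le C\norm{\nabla L(x,z)}$ locally~\cite{IS}, which implies~\eqref{eq:thom}. A noncritical shadow price satisfies the second-order sufficient condition, and so lies in $\Sigma^\circ$. Since noncriticality is an open condition, $\EE$ consists of critical multipliers. However, all multipliers may be critical, whereas $\EE$ always has lower dimension.

Finally, at a min-max saddle point of $L_c$ one has $\zo\in\Sigma$ and $J+J^\top\preceq0$. By (i), such a point is stable whenever $\zo\notin\EE$ and $J$ has no nonzero imaginary eigenvalue. See~\cite[Lemma~5.3]{CGC} for a test of the latter condition.\oprocend
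\end{remark}

\begin{remark}[Inequality constraints]
For $c>0$, a constraint $g_i(x)\le0$ contributes the term $\bigl(\max\{0,z_i+cg_i(x)\}^2-z_i^2\bigr)/(2c)$ to the augmented Lagrangian~\cite{Roc}. Consider a Karush--Kuhn--Tucker pair in which every active inequality has a positive multiplier. Near it, the term equals $z_ig_i+\frac c2g_i^2$ for an active constraint and $-z_i^2/(2c)$ for an inactive one. The dynamics thus splits into~\eqref{eq:dynamics} for the active constraints and $\dot z_i=-(\alpha/c)z_i$ for the others. Theorem~\ref{th:main}, with the active constraints treated as equalities, therefore covers strictly complementary multipliers.\oprocend
\end{remark}

\begin{example}[A minimizer all of whose multipliers are critical]\label{ex:cusp}
On $\real^3$, let
\[
 f(x)=x_1^6+(x_2-x_1^2)^2+x_1x_3,\qquad g(x)=(x_3,\ x_2^3-x_1^7),
\]
and $\xo=0$. Then $\Lambda=\{0\}\times\real$. The matrix $H$ is the same for all multipliers, has norm $2$, and is degenerate on $\nll(A)$. Moreover, $H+cA^\top A$ is indefinite for every $c$, so none of these equilibria is a min-max saddle point of any $L_c$. With $s=x_2-x_1^2$,
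\[
 L(x,(0,z_2))=(1+z_2)x_1^6+s^2+o(x_1^6+s^2)+x_1x_3 .
\]
Since $x_1x_3=o(\norm{g(x)})$, every $z_2>-1$ gives a shadow price. The curve $s=x_3=0$ shows that no $z_2<-1$ does. By Theorem~\ref{th:main}, for $c\ge4$ and $\alpha>16$, the equilibrium is stable for every $z_2>-1$ and unstable for all but finitely many $z_2<-1$.\oprocend
\end{example}

\subsection{Programs with complementarity constraints}

The stability part of Theorem~\ref{th:main} requires $\Sigma^\circ\ne\emptyset$. We show that this is automatic for a familiar class of degenerate programs. Consider
\begin{equation}\label{eq:mpcc}
 \text{minimize }\varphi(a,b,y)\quad\text{subject to } a_i\ge0,\ b_i\ge0,\ a_ib_i=0,\quad i=1,\dots,m .
\end{equation}
The substitution $a_i=u_i^2$, $b_i=v_i^2$ puts it in the form~\eqref{eq:program}, with $x=(u,v,y)$ and $g_i(x)=u_i^2v_i^2$. Note that $Dg$ vanishes at every feasible point.

\begin{corollary}[Stability under complementarity constraints]\label{cr:mpcc}
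Let $\varphi$ be tame near a local minimizer of~\eqref{eq:mpcc}, and let $\xo$ correspond to that minimizer. There exists $M$ such that, for every $\zo$ whose entries all exceed $M$, and for all $c\ge0$ and $\alpha>0$, the pair $(\xo,\zo)$ is a stable equilibrium of~\eqref{eq:dynamics}, and the convergence conclusions of Theorem~\ref{th:main} hold.
\end{corollary}
\begin{proof}
Assume that $\varphi$ vanishes at the minimizer. We claim that $\varphi(a,b,y)\ge-Ma^\top b$ at nearby points with $a,b\ge0$. (For related exact penalty results, see~\cite{RW}.) Given such a point $q$, relabel within each pair so that $b_i\le a_i$, and let $\bar q=(a,0,y)$. This point is feasible and near the minimizer, so $\varphi(\bar q)\ge0$. We first show that
\begin{equation}\label{eq:partial}
 \partial_{b_i}\varphi(\bar q)\ge-C\bigl(\sqrt{\varphi(\bar q)}+a_i\bigr).
\end{equation}
This is clear if the $i$th pair is nonzero at the minimizer, since $a_i$ is then bounded below. Otherwise, let $q^i$ be obtained from $\bar q$ by setting $a_i=0$, and let $s=\sqrt{\varphi(q^i)}$. Increasing either entry of the $i$th pair of $q^i$ by a small $t>0$ preserves feasibility, so the corresponding partial derivative $d$ of $\varphi$ at $q^i$ satisfies $0\le s^2+td+Ct^2$. Letting $t\to s$ gives $d\ge-Cs$. In particular, $\varphi(\bar q)\ge s^2-Ca_is-Ca_i^2$, whence $s\le C(\sqrt{\varphi(\bar q)}+a_i)$. Since $\partial_{b_i}\varphi(\bar q)\ge\partial_{b_i}\varphi(q^i)-Ca_i$, we obtain~\eqref{eq:partial}. Using $\norm b^2\le a^\top b$ and Young's inequality, we conclude that
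\[
 \varphi(q)\ge\varphi(\bar q)-C\norm b\sqrt{\varphi(\bar q)}-Ca^\top b-C\norm b^2\ge-Ma^\top b .
\]
Thus $\xo$ is a local minimizer of $L(\cdot,\zo)$ whenever all entries of $\zo$ exceed $M$. These vectors form an open set, so they lie in $\Sigma^\circ$. Since $A=0$ and $H\succeq0$, the matrix $J$ is semistable, and Theorem~\ref{th:main}(i) applies.
\end{proof}

\subsection{Necessity of the hypotheses}

Tameness cannot be replaced by $\CC^\infty$ smoothness, even without constraints~\cite{AK}. The next example shows that the other two restrictions in Theorem~\ref{th:main} are needed too.

\begin{example}[Unstable min-max saddle points]\label{ex:sharp}
Identify $\real^4$ with $\complex^2$ and $\real^2$ with $\complex$. For an integer $k\ge1$, let
\[
 f=0,\qquad g(x)=x_1^kx_2,\qquad \xo=(0,1),\qquad\zo=0 .
\]
Then $L_c=\re(\bar zg)+\frac c2|g|^2$, and $(\xo,\zo)$ is a global min-max saddle point of $L_c$ for every $c\ge0$. In particular, $\zo\in\Sigma$. The dynamics~\eqref{eq:dynamics} reads
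\[
 \dot x_j=-\overline{\partial_jg}\,(z+cg),\quad j=1,2,\qquad \dot z=\alpha g .
\]
It follows that $\bar x_1\dot x_1/k=\bar x_2\dot x_2=-\bar g(z+cg)$ and $\dot g=-\nu(z+cg)$, where $\nu=|\partial_1g|^2+|\partial_2g|^2$. Hence $|x_1|^2/k-|x_2|^2$ is constant, and $|x_1|^2/k+|z|^2/\alpha$ has derivative $-2c|g|^2\le0$. Moreover, $I=\im(\bar zg)$ satisfies
\[
 \dot I=-c\nu I,\qquad \frac{d}{dt}\arg x_2=\frac{I}{|x_2|^2}.
\]
Start at $x=(r,1)$, $z=-ir$, with $r>0$ small. For all $t\ge0$ we then have $|x_1|=O(r)$, $|x_2|^2=1+O(r^2)$ and $\nu\le Cr^{2k-2}$. Therefore $I(t)\ge r^{k+1}\exp(-Ccr^{2k-2}t)$. The total rotation of $x_2$ is infinite if $c=0$, and is at least $r^{3-k}/(Cc)$ if $c>0$.

For $k=4$, the rotation exceeds $\pi$ for all small $r$, so $(\xo,\zo)$ is unstable for every $c\ge0$ and $\alpha>0$. Here $J=0$ is semistable, $\Lambda=\complex$ and $\Sigma=\{0\}$. Thus the exceptional set $\EE$ cannot be removed, whatever the penalty and the gain.

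For $k=1$ and $c=0$, the equilibrium is again unstable. Now $A$ has full row rank, so $\EE=\emptyset$, and the eigenvalues of $J$ are $0$ and $\pm i\sqrt\alpha$. Thus the equivalence in (i) can fail when $J$ is not semihyperbolic.\oprocend
\end{example}

\section{Conclusions}\label{sec:conclusions}

For tame programs with equality constraints, we have characterized the stable equilibria of the saddle-point dynamics at all multipliers outside a set of lower dimension, with no convexity, constraint qualification or second-order sufficient condition. When the penalty and the gain are large enough, the stable multipliers among these are the shadow prices. The analysis is local, and it leaves the exceptional multipliers undecided. In particular, if the set of shadow prices has empty interior in $\Lambda$, the theorem yields only instability at almost every multiplier, and Example~\ref{ex:sharp} shows that a shadow price may then be unstable as well. It would be interesting to know whether a stable multiplier must always be a shadow price, and whether the characterization extends to inequality constraints without strict complementarity.

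\section*{Appendix}
\setcounter{theorem}{0}
\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\theequation}{A.\arabic{equation}}

The first lemma finds points where a function is negative and its slope is comparatively small. We write $\partial h$ for Clarke's generalized gradient.

\begin{lemma}[Negative values with small slope]\label{le:prox}
Let $h$ be Lipschitz near $0$, with $h(0)=0$ and $h(w)\ge-o(\norm w^2)$. If $0$ is not a local minimizer of $h$, then for every $M>0$ there are points $\hat w$ arbitrarily close to $0$ and $p\in\partial h(\hat w)$ with $h(\hat w)+M\norm p^2<0$.
\end{lemma}
\begin{proof}
Choose a closed ball around $0$ on which $h(w)\ge-\norm w^2/(16M)$, and a point $w_0$ close to $0$ with $h(w_0)<0$. Let $\hat w$ minimize $h(w)+\norm{w-w_0}^2/(4M)$ over the ball. The minimum is negative, so $\norm{\hat w-w_0}<\norm{\hat w}/2$, and hence $\norm{\hat w}<2\norm{w_0}$. Thus $\hat w$ is an interior point, and $p=(w_0-\hat w)/(2M)$ belongs to $\partial h(\hat w)$. The minimum equals $h(\hat w)+M\norm p^2$.
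\end{proof}

The second lemma collects the spectral properties of the Jacobian.

\begin{lemma}[Spectrum of the Jacobian]\label{le:jacobian}
Let $H$ be symmetric, $c\ge0$, $\alpha>0$, and let $J$ be given by~\eqref{eq:J}.
\begin{enumerate}
\item If $J$ has no positive real eigenvalue, then~\eqref{eq:second-order} holds.
\item If $J$ is semistable, then $\norm{p_x}>\norm{p_z}$ for every nonzero $p\in\nll(J)$ with $p_z\in\rge(A)$.
\item If~\eqref{eq:second-order} and~\eqref{eq:tuning} hold, then $J$ is semistable.
\item If~\eqref{eq:second-order} holds, then $J$ is semihyperbolic for all $(c,\alpha)$ outside the zero set of a nonzero polynomial.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with two observations. First, eliminating the second component of an eigenvector shows that $s\ne0$ is an eigenvalue of $J$ if and only if
\[
 T(s)=sI+H+(c+\alpha/s)A^\top A
\]
is singular. For real $s$ this matrix is symmetric, and it is positive definite for large $s$. If $J$ has no positive eigenvalue, then $T(s)\succ0$ for all $s>0$ by continuity.

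Second, $\nll(J)$ consists of the vectors $p$ with $Ap_x=0$ and $Hp_x+\sqrt\alpha A^\top p_z=0$. It is the direct sum of $N=\{p\in\nll(J)\mid p_z\in\rge(A)\}$ and $\{0\}\times K$, and these spaces are orthogonal for the form $B(p)=\norm{p_x}^2-\norm{p_z}^2$. The matrix $J$ is self-adjoint for $B$, so $\rge(J)$ is the $B$-orthogonal complement of $\nll(J)$. The eigenvalue $0$ is semisimple or absent exactly when $\nll(J)\cap\rge(J)=\{0\}$. This happens exactly when $B$ is nondegenerate on $\nll(J)$, or equivalently on $N$.

(i) For $v\in\nll(A)$, let $s\to0^+$ in $v^\top T(s)v\ge0$.

(ii) Let $p\in N$ and choose $b$ with $\sqrt\alpha Ab=p_z$. Then $p_x^\top Hp_x=0$ and $b^\top Hp_x=-\norm{p_z}^2$. For $s>0$,
\[
 0\le(p_x+sb)^\top T(s)(p_x+sb)=s\bigl(\norm{p_x}^2-\norm{p_z}^2\bigr)+O(s^2).
\]
Thus $B$ is positive semidefinite on $N$. Being nondegenerate there, it is positive definite.

(iii) For $p\in N$ we have $\sqrt\alpha\,\sigma\norm{p_z}\le\norm H\norm{p_x}$, so $\norm{p_z}\le\norm{p_x}/2$. Hence $B$ is positive definite on $N$, and the eigenvalue $0$, if present, is semisimple. Write $v_1$ for the orthogonal projection of a vector $v$ onto $\rge(A^\top)$. For real $s>0$ and real $v\ne0$, \eqref{eq:second-order} gives
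\[
 v^\top T(s)v\ge s\norm v^2-2\norm H\norm v\norm{v_1}+(\alpha\sigma^2/s)\norm{v_1}^2>0,
\]
because $\alpha\sigma^2>\norm H^2$. So $J$ has no positive eigenvalue.

Suppose now that $s$ is not real, $\re s\ge0$, and $T(s)v=0$ for a complex unit vector $v$. Put $h=v^*Hv$ and $a=\norm{Av}^2$. Then $s$ is a root of the real polynomial $s^2+(h+ca)s+\alpha a$, so $|s|^2=\alpha a>0$ and $h+ca=-2\re s\le0$. Hence $a\le\norm H/c\le\sigma^2/2$. Projecting the equation $sT(s)v=0$ onto $\rge(A^\top)$ gives
\[
 |cs+\alpha|\,\norm{A^\top Av}\le|s|\norm H+|s|^2\norm{v_1}.
\]
Here $|cs+\alpha|\ge\alpha$, $\norm{A^\top Av}\ge\sigma\sqrt a$ and $\norm{v_1}\le\sqrt a/\sigma$. Dividing by $\sqrt a$, we get $\alpha\sigma\le\sqrt\alpha\norm H+\alpha\sigma/2$, which contradicts~\eqref{eq:tuning}.

(iv) The number $d=\dim\nll(J)$ does not depend on $(c,\alpha)$. Also, $J$ is similar to the Jacobian of~\eqref{eq:dynamics} in the coordinates $(x,z)$, whose entries are polynomials in $(c,\alpha)$. Hence $\det(sI-J)=s^d\chi(s)$, where $\chi$ is monic and its coefficients are real polynomials in $(c,\alpha)$. If $\chi$ is constant, then $J=0$ and there is nothing to prove. Otherwise, the resultant of $\chi(s)$ and $\chi(-s)$ is a polynomial in $(c,\alpha)$. It is nonzero under~\eqref{eq:tuning}, because by (iii) all roots of $\chi$ then have negative real part. Wherever it is nonzero, $\chi$ has no root on the imaginary axis, and so $J$ is semihyperbolic.
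\end{proof}

\end{document}
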